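\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{An Elementary Approximation Algorithm\\ for Smallest Intersecting Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zheng and Tan showed that a $(1+\eps)$-approximate smallest ball meeting $n$ compact convex sets can be computed with $O(R^2\log n/\eps^2)$ rounds of linear minimization over the sets, where $R$ is the ratio of the input diameter to the optimal radius. Their proof goes through zero-sum games over symmetric cones. We give a self-contained proof that comes down to expanding two squared norms. The algorithm is a single loop, needs no estimate of the diameter or the optimum, and stops within $\lceil 36R^2/\eps^2\rceil$ iterations, so the factor $\log n$ disappears as well. Changing one line gives the same bound for the soft-margin problem.
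\end{abstract}

\section{Introduction}

The \emph{smallest intersecting ball} (SIB) problem asks for a ball of minimum radius $r^*$ that meets each of $n$ compact convex objects in $\R^d$. For singletons it is the smallest enclosing ball problem, and for two polytopes it is the polytope distance problem behind support vector machines. In its soft-margin variant (Soft-SIB), the ball may miss an object at a price proportional to the distance between them.

Zheng and Tan~\cite{ZT24} approximate both problems in any dimension, using only linear minimization over the objects. Suppose that minimizing one linear function over each object takes $O(S)$ time in total. Let $D$ be the diameter of the input and $R=D/r^*$. Their main theorem \cite[Theorem~5]{ZT24} gives a deterministic $(1+\eps)$-approximation of SIB in time
\[
O\Big(\frac{R^2(S+nd)\log n}{\eps^2}\Big),
\]
without knowledge of $D$ or $r^*$. They obtain the same bound for Soft-SIB, with its optimal value in place of $r^*$ \cite[Theorem~8]{ZT24}.

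\medskip
\noindent\textbf{\emph{Contributions.}}
We give a short proof of both theorems under the same hypotheses, and remove the factor $\log n$ (Theorems~\ref{thm:sib} and~\ref{thm:soft}). In each iteration, our algorithm replaces every object by one supporting halfspace and moves a trial center a fraction $\eps/6$ of the way to the farthest halfspace. Let $c_t$ be the distance to that halfspace in iteration $t$. One squared norm shows that the radius we return is not much larger than the mean of the $c_t$. Another shows that the mean of the $c_t^2$ is not much larger than $(r^*)^2$.

Two features account for the simplification. First, the farthest halfspace is chosen \emph{after} the linear minimizations are done. There is therefore no distribution over the objects to learn, and no need for exponential weights. Second, both error terms are bounded in terms of points that the algorithm has already computed. It can therefore tell when to stop, and never has to guess a parameter and restart. Table~\ref{tab:summary} compares the two proofs.

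\begin{table}[t]
\centering\small
\caption{Comparison of the two proofs}\label{tab:summary}
\smallskip
\begin{tabular}{@{}p{.17\linewidth}p{.44\linewidth}p{.31\linewidth}@{}}
\toprule
 & Zheng and Tan~\cite{ZT24} & This paper\\
\midrule
Running time & $O(R^2(S+nd)\log n/\eps^2)$ & $O(R^2(S+nd)/\eps^2)$\\[2pt]
Tools & Jordan algebras, the Golden--Thompson inequality, the minimax theorem & Expansion of squares, the Cauchy--Schwarz inequality\\[2pt]
Unknown $D$, $r^*$ & Restarts with doubling and halving & One stopping test\\[2pt]
Soft margin & A feasibility game inside a search & One line changed\\
\bottomrule
\end{tabular}
\end{table}

\medskip
\noindent\textbf{\emph{Related Work.}}
The proof in~\cite{ZT24} writes SIB as a game over a product of second-order cones. It solves the game with the multiplicative weights method of Canyakmaz et al.~\cite{CLPV23}, analysed through the Golden--Thompson inequality for Euclidean Jordan algebras~\cite{TWK22}. A later note~\cite{ZT25} states the same bound and refers to~\cite{ZT24} for the analysis, and we know of no other proof. Barakat et al.~\cite{BLLV25} study optimistic methods for symmetric cone games in the same algebraic setting. The earlier subgradient method for SIB of Nam, An and Salinas~\cite{NAS12} needs nearest points in the objects. For point inputs and for polytope distance, specialized algorithms have a better dependence on $\eps$ than ours~\cite{Yil08,GJ09}.

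The method closest to ours is that of Asgari and Neely~\cite{AN22,AN23} for nonsmooth convex optimization. They move an auxiliary point by subgradient steps, pass its accumulated difference from the oracle's answers back to the linear minimization oracle, and return an average. Our algorithm has the same outline. Their bounds, like the earlier one of Thekumparampil et al.~\cite{TJNO20}, depend on the Euclidean diameter of the feasible set. For the product of the $n$ objects this can be of order $\sqrt n\,D$, so a direct application gives $O(nR^2/\eps^2)$ iterations, with parameters tuned to $D$ and $r^*$.

Each of our two estimates follows a classical pattern. Lemma~\ref{lem:residual} is a squared-norm recursion of the kind used for Blackwell approachability~\cite{Bla56} and for the Frank--Wolfe and Gilbert algorithms~\cite{FW56,Gil66}. It uses the known part of the next increment as a hint, as in optimistic online learning~\cite{RS13}. The center moves by the relaxation step of Agmon~\cite{Agm54} and Motzkin and Schoenberg~\cite{MS54}, and Lemma~\ref{lem:center} follows the analysis of the Widrow--Hoff rule by Cesa-Bianchi, Long and Warmuth~\cite{CLW93}. Our contribution is to couple the two estimates object by object, and to supply the stopping test. Both estimates are proved in full below.

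\medskip
\noindent\textbf{\emph{Outline.}}
Section~\ref{sec:pre} fixes the model. Section~\ref{sec:sib} contains the algorithm and the proof of the main theorem. Section~\ref{sec:soft} treats the soft margin, and Section~\ref{sec:disc} comments on the scope of the argument.

\section{Linear minimization and supporting halfspaces}\label{sec:pre}

As in~\cite{ZT24}, the objects $\Omega_1,\dots,\Omega_n\subset\R^d$ are nonempty compact convex sets with no common point. Let $K$ be the convex hull of their union and $D$ its diameter. We take $0<\eps\le1$, count arithmetic operations and square roots at unit cost, and write $a^+=\max\{a,0\}$. The objects are accessed through a subroutine, the \textsc{Oracle}, that solves the following problem in $O(S)$ time.

\begin{problem}[Linear minimization]\label{prob:lin}
For given $y_1,\dots,y_n\in\R^d$, return a point $u_i\in\argmin_{u\in\Omega_i}\ip{y_i}{u}$ for every $i\in[n]$.
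\end{problem}

\noindent\textbf{\emph{The convex hull.}}
One \textsc{Oracle} call yields a point of $K$, which we take as the origin. Thus $\|x\|\le D$ for all $x\in K$. We use two standard facts that also appear in~\cite{ZT24}. First, a function $\ip{z}{\cdot}$ can be maximized over $K$ by one call: set every $y_i=-z$ and keep the best of the $n$ answers. Second, moving a center $z$ to its nearest point $z'$ in $K$ does not increase its distance to any $v\in K$, because $\ip{v-z'}{z'-z}\ge0$.

\medskip
\noindent\textbf{\emph{Supporting halfspaces.}}
Let $y$ be a unit vector and let $u$ minimize $\ip{y}{\cdot}$ over $\Omega_i$. The halfspace $\{x:\ip{y}{x}\ge\ip{y}{u}\}$ contains $\Omega_i$, and its distance from a point $z$ is $g=\ip{y}{u-z}^+$. If $g>0$, then for all $x\in\R^d$ and $v\in\Omega_i$,
\begin{equation}\label{eq:half}
\ip{y}{x-z}\;=\;\ip{y}{v-z}-\ip{y}{v-x}\;\ge\;g-\|v-x\|.
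\end{equation}

\section{Smallest intersecting balls}\label{sec:sib}

This section states the problem and the algorithm, proves the two estimates, and combines them.

\begin{problem}[Smallest intersecting ball]\label{prob:sib}
Minimize $r$ over $z\in\R^d$, $v_i\in\Omega_i$ and $r\ge0$, subject to $\|v_i-z\|\le r$ for all $i\in[n]$.
\end{problem}

By Section~\ref{sec:pre} we may restrict $z$ to $K$. By compactness there is then an optimal solution $(z^*,v_1^*,\dots,v_n^*,r^*)$ with $z^*\in K$, and $0<r^*\le D$. A feasible solution is \emph{$(1+\eps)$-approximate} if its objective value is at most $1+\eps$ times the optimum.

Algorithm~\ref{alg} maintains a trial center $z$, a residual $s_i$ for each object, and the largest norm $\Delta$ among the points it has selected from $K$.

\begin{algorithm}[ht]
\caption{Approximation algorithm for SIB}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\eta=\eps/6$, $\Delta=0$, $z^{(1)}=0$, and $s_i^{(0)}=0$ for all $i$
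\FOR{$t=1,2,\dots$}
\STATE For all $i$, let $y_i^{(t)}$ be the unit vector along $s_i^{(t-1)}-z^{(t)}$ (any unit vector if this is $0$)
\STATE For all $i$, obtain $u_i^{(t)}\in\argmin_{u\in\Omega_i}\ip{y_i^{(t)}}{u}$ from the \textsc{Oracle}
\STATE For all $i$, set $s_i^{(t)}=s_i^{(t-1)}+u_i^{(t)}-z^{(t)}$ and $g_i^{(t)}=\ip{y_i^{(t)}}{u_i^{(t)}-z^{(t)}}^+$
\STATE Pick $j\in\argmax_i g_i^{(t)}$, and set $c_t=g_j^{(t)}$, \ $h^{(t)}=y_j^{(t)}$, \ $U_t=\max_i\|s_i^{(t)}\|/t$ \hfill$(\star)$
\STATE Set $z^{(t+1)}=z^{(t)}+\eta\,c_t\,h^{(t)}$
\STATE Obtain $w^{(t)}\in\argmax_{x\in K}\ip{z^{(t+1)}}{x}$ from the \textsc{Oracle}
\STATE Replace $\Delta$ by $\max\{\Delta,\|w^{(t)}\|,\|u_1^{(t)}\|,\dots,\|u_n^{(t)}\|\}$
\STATE \textbf{if} $\Delta\le\eta\sqrt t\,U_t$ \textbf{then return} $\bar z=\frac1t\sum_{\tau\le t}z^{(\tau)}$, \ $\bar v_i=\frac1t\sum_{\tau\le t}u_i^{(\tau)}$ for all $i$, and $U_t$
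\ENDFOR
\end{algorithmic}
\end{algorithm}

In every iteration $t$, the averages satisfy $\bar v_i\in\Omega_i$ and $\bar v_i-\bar z=s_i^{(t)}/t$. Hence $(\bar z,\bar v_1,\dots,\bar v_n,U_t)$ is feasible, and
\begin{equation}\label{eq:feasible}
U_t\ge r^*.
\end{equation}
In the next two lemmas, $T$ is any iteration and $\Delta$ has its value at the end of that iteration.

\begin{lemma}\label{lem:residual}
For every $i\in[n]$, we have $\|s_i^{(T)}\|\le\sum_{t=1}^T g_i^{(t)}+\Delta\sqrt T$.
\end{lemma}

\begin{proof}
Drop the index $i$, fix $t\le T$, and put $m=\|s^{(t-1)}\|+g^{(t)}$. Then
\[
\ip{y^{(t)}}{s^{(t)}}=\ip{y^{(t)}}{s^{(t-1)}}+\ip{y^{(t)}}{u^{(t)}-z^{(t)}}\le m .
\]
By the choice of $y^{(t)}$, we have $s^{(t)}-u^{(t)}=s^{(t-1)}-z^{(t)}=\lambda y^{(t)}$ with $\lambda\ge0$. Therefore
\[
\Delta^2\ge\|u^{(t)}\|^2=\|s^{(t)}-\lambda y^{(t)}\|^2
\ge\|s^{(t)}\|^2-2\lambda m+\lambda^2\ge\|s^{(t)}\|^2-m^2 .
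\]
Let $G_t=\sum_{\tau\le t}g^{(\tau)}\ge0$. If $\|s^{(t-1)}\|\le G_{t-1}+\Delta\sqrt{t-1}$, as is true for $t=1$, then
\[
\|s^{(t)}\|^2\le m^2+\Delta^2\le\big(G_t+\Delta\sqrt{t-1}\big)^2+\Delta^2\le\big(G_t+\Delta\sqrt t\big)^2 .
\]
The lemma follows by induction.
\end{proof}

Since $g_i^{(t)}\le c_t$ for all $i$, taking the maximum over $i$ gives
\begin{equation}\label{eq:upper}
T\,U_T\le\sum_{t=1}^T c_t+\Delta\sqrt T .
\end{equation}

\begin{lemma}\label{lem:center}
We have $(1-\eta)\sum_{t=1}^T c_t^2\le T(r^*)^2+\Delta^2/\eta$.
\end{lemma}

\begin{proof}
In every iteration,
\begin{equation}\label{eq:descent}
\|h^{(t)}\|\le1\qquad\text{and}\qquad c_t\ip{h^{(t)}}{z^*-z^{(t)}}\ge c_t(c_t-r^*).
\end{equation}
The second inequality is trivial if $c_t=0$, and otherwise follows from~\eqref{eq:half} for the object $\Omega_j$, with $x=z^*$ and $v=v_j^*$. Using~\eqref{eq:descent} and then $2c_tr^*\le c_t^2+(r^*)^2$, we get
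\[
\|z^{(t+1)}-z^*\|^2-\|z^{(t)}-z^*\|^2
\le-2\eta c_t(c_t-r^*)+\eta^2c_t^2
\le\eta(r^*)^2-\eta(1-\eta)c_t^2 .
\]
Sum over $t\le T$, and write $z=z^{(T+1)}$ and $w=w^{(T)}$. Since $z^{(1)}=0$ and $z^*\in K$,
\begin{align*}
\eta(1-\eta)\sum_{t=1}^T c_t^2-\eta T(r^*)^2
&\le\|z^*\|^2-\|z-z^*\|^2=2\ip{z}{z^*}-\|z\|^2\\
&\le2\ip{z}{w}-\|z\|^2\le\|w\|^2\le\Delta^2 .\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:sib}
Let $R=D/r^*$, and suppose Problem~\ref{prob:lin} can be solved in $O(S)$ time. Algorithm~\ref{alg} returns a $(1+\eps)$-approximate solution of Problem~\ref{prob:sib} within $\lceil36R^2/\eps^2\rceil$ iterations. Its running time is $O(R^2(S+nd)/\eps^2)$.
\end{theorem}

\begin{proof}
$(i)$ \emph{Running time.}
We always have $\Delta\le D$. By~\eqref{eq:feasible}, the stopping test therefore succeeds once $\eta\sqrt t\,r^*\ge D$, that is, once $t\ge36R^2/\eps^2$. An iteration takes two \textsc{Oracle} calls and $O(nd)$ further operations, including those that update the averages.

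\smallskip
$(ii)$ \emph{Approximation ratio.}
Suppose the algorithm stops in iteration $T$, and let $U=U_T$, so that $\Delta\le\eta\sqrt T\,U$. Then~\eqref{eq:upper} gives $\frac1T\sum_t c_t\ge(1-\eta)U$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:center},
\[
(1-\eta)^3U^2\le\frac{1-\eta}{T}\sum_{t=1}^T c_t^2\le(r^*)^2+\frac{\Delta^2}{\eta T}\le(r^*)^2+\eta U^2 .
\]
Hence $(1-4\eta)U^2\le(r^*)^2$. For $0<\eps\le1$ we have $(1-4\eta)(1+\eps)^2\ge(1-\frac23\eps)(1+2\eps)\ge1$, and so $U\le(1+\eps)r^*$.
\end{proof}

\subsection{Specific input objects}

The running times for the input classes of \cite[Sections~4.1--4.5]{ZT24} follow from the oracles described there, which we recall.

\begin{corollary}\label{cor}
A $(1+\eps)$-approximate SIB can be computed in time
\begin{itemize}
\item $O(R^2(N+nd)/\eps^2)$ for convex or reduced polytopes, where $N$ counts the nonzero coordinates in the generating point sets;
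\item $O(R^2nd/\eps^2)$ for axis-aligned boxes or balls;
\item $O(nd^\omega+R^2nd^2/\eps^2)$ for ellipsoids, where $O(d^\omega)$ is the cost of inverting a $d\times d$ matrix.
\end{itemize}
\end{corollary}

\begin{proof}
We must minimize $\ip{y}{\cdot}$ over one object, and may assume $y\ne0$. A reduced polytope consists of the convex combinations of a point set in which no weight exceeds a given $\nu$; the case $\nu=1$ is an ordinary polytope. Give weight $\nu$ to the $\lfloor1/\nu\rfloor$ points with the smallest inner products with $y$, and any remaining weight to the next point. With linear-time selection, $S=O(N+nd)$.

For a box, choose each coordinate by the sign of the corresponding coordinate of $y$. For a ball with center $a$ and radius $\rho$, take $a-\rho y/\|y\|$. In both cases $S=O(nd)$. For an ellipsoid $\{x:\ip{x-a}{\Sigma(x-a)}\le1\}$, take $a-\Sigma^{-1}y/\ip{y}{\Sigma^{-1}y}^{1/2}$. Once the $n$ inverses are stored, $S=O(nd^2)$.
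\end{proof}

\section{Soft-margin SIB}\label{sec:soft}

Fix a penalty $C>0$. The soft-margin problem of~\cite{ZT24} is the following.

\begin{problem}[Soft-margin SIB]\label{prob:soft}
Minimize $r+C\sum_i\xi_i$ over $z\in\R^d$, $v_i\in\Omega_i$, $\xi_i\ge0$ and $r\ge0$, subject to $\|v_i-z\|\le r+\xi_i$ for all $i\in[n]$.
\end{problem}

We may restrict $z$ to $K$, and then $r$ and the $\xi_i$ to $[0,D]$, so the optimal value $\alpha^*$ is attained and $0<\alpha^*\le D$. In this section, $z^*\in K$ and $v_i^*\in\Omega_i$ are the points of an optimal solution of Problem~\ref{prob:soft}.

The only change to the algorithm is to replace the maximum of $n$ nonnegative numbers by
\[
\varphi(g)=\max_{p\in P}\ip{p}{g},\qquad
P=\Big\{p\in\R^n:0\le p_i\le C,\ \sum_ip_i\le1\Big\}.
\]
The next lemma is a form of the familiar duality for sums of largest entries; see, e.g.,~\cite{OT03}.

\begin{lemma}\label{lem:phi}
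For $g\in\R^n_+$, the value $\varphi(g)$ is the minimum of $r+C\sum_i\xi_i$ over all $r\ge0$ and $\xi\ge0$ with $g_i\le r+\xi_i$ for every $i$. In $O(n)$ time one can find a minimizer $(r,\xi)$, and a maximizer $p\in P$ with $p_i=0$ whenever $g_i=0$.
\end{lemma}

\begin{proof}
Every $p\in P$ and every admissible $(r,\xi)$ satisfy $\ip{p}{g}\le\sum_ip_i(r+\xi_i)\le r+C\sum_i\xi_i$. It remains to attain equality. Let $k=\lfloor1/C\rfloor$. If $g$ has at most $k$ positive entries, give each of them weight $C$ and set $r=0$. Otherwise give weight $C$ to the $k$ largest entries and weight $1-kC$ to the next largest, and let $r$ be the value of that next entry. All other weights are $0$. In both cases, $\xi_i=(g_i-r)^+$ gives equality. The entries are found by linear-time selection.
\end{proof}

Let $p^{(t)}$ be the maximizer that Lemma~\ref{lem:phi} provides for $g^{(t)}=(g_1^{(t)},\dots,g_n^{(t)})$. Replace line $(\star)$ of Algorithm~\ref{alg} by
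\[
c_t=\varphi(g^{(t)}),\qquad
h^{(t)}=\sum_{i=1}^np_i^{(t)}y_i^{(t)},\qquad
U_t=\varphi\Big(\frac{\|s_1^{(t)}\|}{t},\dots,\frac{\|s_n^{(t)}\|}{t}\Big).
\]
Since $s_i^{(t)}/t=\bar v_i-\bar z$, the same lemma extends $(\bar z,\bar v_1,\dots,\bar v_n)$ to a feasible solution of Problem~\ref{prob:soft} with value $U_t$. This is the solution we return.

\begin{theorem}\label{thm:soft}
Let $R=D/\alpha^*$, and suppose Problem~\ref{prob:lin} can be solved in $O(S)$ time. The modified algorithm returns a $(1+\eps)$-approximate solution of Problem~\ref{prob:soft} within $\lceil36R^2/\eps^2\rceil$ iterations. Its running time is $O(R^2(S+nd)/\eps^2)$.
\end{theorem}

\begin{proof}
The new line takes $O(nd)$ time. Lemma~\ref{lem:residual} does not depend on how the center moves. The proofs of Lemma~\ref{lem:center} and Theorem~\ref{thm:sib} use line $(\star)$ only through \eqref{eq:feasible}, \eqref{eq:upper} and~\eqref{eq:descent}. It is enough to check these three with $\alpha^*$ in place of $r^*$.

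Inequality~\eqref{eq:feasible} holds because $U_t$ is the value of a feasible solution. For~\eqref{eq:upper}, take $p\in P$ attaining the maximum in the definition of $U_T$. By Lemma~\ref{lem:residual},
\[
T\,U_T=\sum_{i=1}^np_i\|s_i^{(T)}\|\le\sum_{t=1}^T\ip{p}{g^{(t)}}+\Delta\sqrt T\le\sum_{t=1}^Tc_t+\Delta\sqrt T .
\]
For~\eqref{eq:descent}, note that $\|h^{(t)}\|\le\sum_ip_i^{(t)}\le1$. Every index with $p_i^{(t)}>0$ has $g_i^{(t)}>0$, so~\eqref{eq:half} applies to it, and
\[
\ip{h^{(t)}}{z^*-z^{(t)}}\ge\sum_{i=1}^np_i^{(t)}g_i^{(t)}-\sum_{i=1}^np_i^{(t)}\|v_i^*-z^*\|\ge c_t-\alpha^* .
\]
The last step is Lemma~\ref{lem:phi} for the distances $\|v_i^*-z^*\|$. Multiplying by $c_t\ge0$ gives~\eqref{eq:descent}.
\end{proof}

Corollary~\ref{cor} therefore holds for Soft-SIB too. For point inputs, the variant of $\ell_1$-loss support vector data description in \cite[Section~5.1]{ZT24} is approximated in $O(R^2nd/\eps^2)$ time.

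\section{Discussion}\label{sec:disc}

Both approximation theorems of Zheng and Tan follow from Lemmas~\ref{lem:residual} and~\ref{lem:center}, with an iteration bound that depends only on $R$ and $\eps$. The dimension enters only through the cost of an iteration. The approximation guarantee and the iteration bound thus hold unchanged for compact convex sets in any real Hilbert space, one of the extensions proposed in~\cite{ZT24}.

Our argument bypasses their theorem on general symmetric cone games \cite[Theorem~1]{ZT24} and does not reprove it. We have not compared the two algorithms experimentally, and we do not claim that the dependence on $R$ and $\eps$ is optimal.

\end{document}
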